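# BLOCK-ITERATIVE ALGORITHMS WITH SEMINORM-INDUCED OBLIQUE PROJECTIONS AND VANISHING WEIGHTS

Claude

*Autonomous unpublished manuscript*

The block-iterative scheme of Censor and Elfving for the consistent convex feasibility problem in $\mathbb{R}^n$ is studied without a positive lower bound on the nonzero entries of its diagonal weighting matrices, for relaxation parameters in $[0,2-\epsilon]$. A divergent series condition of Aharoni–Censor type is shown to yield convergence to a feasible point if $n\le 3$, and in every dimension if all sets but at most one are qualified. A set is qualified if its coordinate projections are closed, or its relative interior contains a feasible point, or the ratios of the positive entries within its weighting matrices are uniformly bounded. A counterexample in $\mathbb{R}^4$ with two unqualified sets shows that neither threshold can be raised. For polyhedral sets, a linear rate in terms of accumulated weight is obtained.

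## 1. Introduction

This paper originates in two questions of Censor and Elfving [7]. Their block-iterative scheme seeks a point in the intersection $C$ of closed convex sets $C_1,\dots,C_m\subseteq\mathbb{R}^n$, and extends the component averaging method [9] for sparse linear systems. At step $k$, a nonnegative diagonal matrix $G_i^k$ both weights the set $C_i$ and induces the seminorm in which one projects onto it. Their main result [7, Theorem 3.3] gives convergence in the consistent case. It requires that *the nonzero entries of all these matrices stay above a fixed positive number*, and that each set be directionally affine with respect to its matrices.

For scalar weights $w_i^k$, Aharoni and Censor [1] need only $\sum_k w_i^k=\infty$ for every $i$. Does a condition of this kind suffice for matrix weights? Can directional affinity be relaxed? These questions are left open in [7], after Definition 3.1 and Example 2.7, respectively. The difficulty in the first is that the entries of a single matrix may vanish at different speeds, so that the geometry of the projection degenerates together with its weight.

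We show that the answer to the first question depends on the dimension and on the sets. In Section 2, we define the projections without directional affinity and prove a local estimate which is uniform over all diagonal matrices. Section 3 contains the main result, Theorem 3.3, for consistent problems and relaxation parameters in $[0,2-\epsilon]$. It uses a notion of qualified set which covers, whatever the weights, all polyhedra, all compact convex sets, and all sets given by finitely many convex polynomial inequalities. If all sets are qualified, or if $n\le3$, the iterates converge with no lower bound of any kind on the weights. Under a divergent series condition, the limit is feasible and one unqualified set may be present. Directional affinity is needed only at the steps which contribute to these series.

In Section 4, we give the proof for $n\le3$ and construct three convex cones in $\mathbb{R}^4$, two of them unqualified, for which the iterates diverge although every set receives the full weight $I$ infinitely often. Thus the theorem of Aharoni and Censor extends to diagonal weights and arbitrary closed convex sets if and only if $n\le3$. Section 5 gives a linear rate for polyhedra.

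The theorem of [1] has been extended in several directions; see Flåm and Zowe [12], Bauschke and Borwein [2], and Cegielski [5, Chapter 5]. The closest result known to us is that of Censor, Reem, and Zaknoon [10, Theorem 5.1], who allow arbitrary scalar weights on a fixed finite family of continuous cutters, together with perturbations. Szwarc [18] treats scalar weights with relaxations that may approach $2$. We do not consider general cutters, perturbations, or such relaxations. On the other hand, our operators vary with $k$, and they act through supporting half-spaces which may pass arbitrarily close to the iterate even when the set is far away. Only the case of bounded ratios between the positive entries is close to the scalar theory.

Componentwise weights which do not vary with the iteration are treated by Byrne [4] and by Cegielski and Censor [6]; see also [8] for linear systems. The variable metrics of Combettes and Vũ [11] are uniformly positive definite. Linear rates for block-iterative methods with scalar weights bounded below and almost cyclic control appear in [2] and in Kolobov, Reich, and Zalas [15].

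Some of our tools have known origins. Trapping the iterates near a cluster point is the strategy of [1]. Estimates which are uniform over diagonal weights are familiar for subspaces, see Stewart [17], and sorting quantities into layers by their size is an idea used by Vavasis and Ye [19]. Our counterexample turns a vector slowly with little loss of norm, as does Hundal's infinite-dimensional example [14].

## 2. Seminorm-induced projections without directional affinity

Let $N=\{1,\dots,n\}$, let $e^j$ be the standard basis vectors, and let $\|\cdot\|$ and $\operatorname{dist}$ denote the Euclidean norm and distance. For $S\subseteq N$, write $x_{[S]}=(x_j)_{j\in S}$. Throughout this section, $Q\subseteq\mathbb{R}^n$ is a nonempty closed convex set. Its coordinate projections, or *restrictions*, are $Q_{[S]}=\{q_{[S]}\mid q\in Q\}$, and its *cylinders* are

$$Q^S:=\{x\in\mathbb{R}^n\mid x_{[S]}\in\overline{Q_{[S]}}\},\qquad Q^{\varnothing}:=\mathbb{R}^n. \tag{2.1}$$

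Each $Q^S$ is closed and convex and contains $Q$, and $\operatorname{dist}(x,Q^S)=\inf_{q\in Q}\|(x-q)_{[S]}\|$. Let $E(Q)=\{j\mid Q+\mathbb{R}e^j\ne Q\}$ be the set of variables on which $Q$ depends. If $S\supseteq E(Q)$, then $Q^S=Q$.

For $G=\operatorname{diag}(g_1,\dots,g_n)\ge0$, put $J=J(G)=\{j\mid g_j>0\}$ and $|x|_G^2=\langle x,Gx\rangle$. Let $\kappa(G)$ be the ratio of the largest to the smallest positive entry of $G$, with $\kappa(0)=1$.

*Definition 2.1.* The projection $P_Q^G(x)$ is the point $p$ such that $p_j=x_j$ for $j\notin J$ and $p_{[J]}$ minimizes $\sum_{j\in J}g_j(x_j-u_j)^2$ over $u\in\overline{Q_{[J]}}$. We put

$$d_Q^G(x):=|x-p|_G=\inf_{q\in Q}|x-q|_G,\qquad v_Q^G(x):=G(x-p). \tag{2.2}$$

The point $p$ exists, is unique, and lies in $Q^J$. A closed convex set which contains a line is invariant under translations along it. Hence directional affinity of $Q$ with respect to $G$, in the sense of [7], means $E(Q)\subseteq J$. In that case, $p$ is the seminorm-induced oblique projection of [7].

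In the rest of this section, $p$, $d$, and $v$ stand for $P_Q^G(x)$, $d_Q^G(x)$, and $v_Q^G(x)$.

PROPOSITION 2.2. *For all $q\in Q^J$, all $y\in\mathbb{R}^n$, and all nonempty $S\subseteq N$,*

$$\langle v,x-q\rangle\ge d^2, \tag{2.3}$$

$$\langle v,x-y\rangle\ge d^2-d\cdot d_Q^G(y), \tag{2.4}$$

$$d^2\ge\Big(\min_{j\in S}g_j\Big)\operatorname{dist}(x,Q^S)^2. \tag{2.5}$$

*Proof.* The optimality condition for $p$ is $\langle v,p-q\rangle\ge0$. Adding $\langle v,x-p\rangle=d^2$ gives (2.3). For $q=P_Q^G(y)$, the Cauchy–Schwarz inequality gives $\langle v,q-y\rangle\ge-d\cdot d_Q^G(y)$, and (2.4) follows. Finally, $|x-q|_G^2\ge(\min_{j\in S}g_j)\|(x-q)_{[S]}\|^2$, and the infimum over $q\in Q$ gives (2.5). □

Fix $z\in Q$ and put $c:=\langle v,x-z\rangle$. By (2.3),

$$d^2\le c,\qquad \langle v,q-z\rangle\le c\quad\text{for all }q\in Q^J. \tag{2.6}$$

Along the algorithm, the quantities $c$, multiplied by the relaxation parameters, will be summable. The next proposition splits the coordinates into those on which a given point $y$ is compatible with $Q$ and those on which $v$ is controlled by $c$.

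PROPOSITION 2.3. *Let $y\in\mathbb{R}^n$, and choose $\delta>0$ such that every cylinder of $Q$ not containing $y$ is at distance at least $2\delta$ from $y$. For every diagonal $G\ge0$, there is a set $S\subseteq J$ with $y\in Q^S$ such that the following hold whenever $\|x-y\|\le\delta$.*

(i) *For $j\notin S$, we have $g_j\le d^2/\delta^2$ and $|v_j|\le d^2/\delta$.*

(ii) *If $S\ne J$, then $g_j\le\kappa(G)d^2/\delta^2$ and $|v_j|\le\sqrt{\kappa(G)}\,d^2/\delta$ for all $j\in N$.*

(iii) *If $y'\in\mathbb{R}^n$, $q\in Q$, and $t\ge0$ satisfy $(y'-z)_{[S]}=t(q-z)_{[S]}$, then*

$$\langle v,y'-z\rangle\le\big(t+\delta^{-1}\|y'-z-t(q-z)\|_1\big)\,c. \tag{2.7}$$

*Proof.* List the elements of $J$ so that $g_{j_1}\ge g_{j_2}\ge\cdots$, and let $S_r=\{j_1,\dots,j_r\}$, with $S_0=\varnothing$. Take $S=S_r$ for the largest $r$ such that $y\in Q^{S_r}$. If $S=J$, then (i) is trivial. Otherwise, $\operatorname{dist}(x,Q^{S_{r+1}})\ge\delta$, and (2.5) gives $g_{j_{r+1}}\le d^2/\delta^2$. This yields the bounds on $g_j$ in (i) and (ii). The bounds on $v_j$ follow from $|v_j|\le\sqrt{g_j}\,d$.

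For (iii), write $y'-z=t(q-z)+h$, where $h_{[S]}=0$. By (2.6) and (i), $\langle v,t(q-z)\rangle\le tc$ and $\langle v,h\rangle\le\|h\|_1c/\delta$. □

*Definition 2.4 (regular point).* A point $y\in\mathbb{R}^n$ is *regular* for $(Q,z)$ if, for every $S$ with $y\in Q^S$, there are $q\in Q$ and $t\ge0$ such that $(y-z)_{[S]}=t(q-z)_{[S]}$.

Every point of $Q$ is regular. In the following two examples, every point of $\mathbb{R}^n$ is regular.

*Example 2.5.* If all restrictions $Q_{[S]}$ are closed, we may take $t=1$. This covers polyhedra and sets for which $Q_{[E(Q)]}$ is bounded. It also covers solution sets of finitely many convex polynomial inequalities. Indeed, a convex polynomial which is bounded below on such a nonempty set attains its infimum there [3], and we may apply this to $q\mapsto\|(q-y)_{[S]}\|^2$.

*Example 2.6.* If $z$ lies in the relative interior $\operatorname{ri}Q$, the vectors $t(q-z)$, with $t\ge0$ and $q\in Q$, form a linear subspace containing $Q-z$. The restrictions of a subspace are closed, so every point is regular.

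We can now state the estimate on which the convergence proof rests.

PROPOSITION 2.7. *Let $y$ and $\delta$ be as in Proposition 2.3, and let $\mathcal G$ be a family of nonnegative diagonal matrices. If $y$ is regular for $(Q,z)$, or if $\kappa(\cdot)$ is bounded on $\mathcal G$, then there is a constant $K$ such that*

$$\langle v_Q^G(x),y-z\rangle\le K\langle v_Q^G(x),x-z\rangle\quad\text{for all }G\in\mathcal G\text{ and }\|x-y\|\le\delta. \tag{2.8}$$

*Proof.* If $y$ is regular, choose a pair $(q,t)$ for each of the finitely many sets $S$ with $y\in Q^S$, and apply (2.7) with $y'=y$.

Suppose instead that $\kappa(G)\le\kappa$ on $\mathcal G$, and let $S$ be given by Proposition 2.3. If $S=J$, then $y\in Q^J$, and $\langle v,y-z\rangle\le c$ by (2.6). If $S\ne J$, part (ii) gives $\langle v,y-z\rangle\le\sqrt\kappa\,\|y-z\|_1c/\delta$. □

## 3. The block-iterative scheme with vanishing weights

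Let $C_1,\dots,C_m\subseteq\mathbb{R}^n$ be closed convex sets, and let $G_i^k=\operatorname{diag}(g_{i1}^k,\dots,g_{in}^k)\ge0$. Our standing assumptions are that, for some $\epsilon\in(0,2)$ and all $k\ge0$,

$$C:=\bigcap_{i=1}^mC_i\ne\varnothing,\qquad \sum_{i=1}^mG_i^k\le I,\qquad 0\le\lambda_k\le2-\epsilon. \tag{3.1}$$

*Algorithm 3.1.* *Initialization:* choose any $x^0\in\mathbb{R}^n$.

*Iterative step:* from $x^k$, compute

$$x^{k+1}=x^k+\lambda_k\sum_{i=1}^mG_i^k\Big(P_{C_i}^{G_i^k}(x^k)-x^k\Big). \tag{3.2}$$

When $\sum_iG_i^k=I$ and directional affinity holds, this is [7, Algorithm 3.2]. The role of the scalar weight is played by

$$w_i^k:=\min\{g_{ij}^k\mid j\in E(C_i)\}, \tag{3.3}$$

with $w_i^k:=1$ if $C_i=\mathbb{R}^n$. The corresponding divergent series condition is

$$\sum_{k=0}^\infty\lambda_kw_i^k=\infty,\qquad i=1,\dots,m. \tag{3.4}$$

Steps at which $C_i$ is not directionally affine with respect to $G_i^k$ are permitted; they have $w_i^k=0$.

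*Definition 3.2 (qualified set).* The set $C_i$, or its index $i$, is *qualified* if at least one of the following holds:

(a) all restrictions $(C_i)_{[S]}$ are closed;

(b) $C\cap\operatorname{ri}C_i\ne\varnothing$;

(c) $\sup_k\kappa(G_i^k)<\infty$.

Different sets may be qualified for different reasons. The main result is the following.

THEOREM 3.3. *Assume (3.1), let $U$ be the set of unqualified indices, and suppose that one of the following holds:*

(i) *$U=\varnothing$;*

(ii) *$U\ne\varnothing$ and $\sum_k\lambda_k\min_{i\in U}w_i^k=\infty$;*

(iii) *$n\le3$.*

*Then every sequence generated by Algorithm 3.1 converges. For every $i$ and every nonempty $S\subseteq N$, its limit $x^*$ satisfies*

$$\sum_{k=0}^\infty\lambda_k\min_{j\in S}g_{ij}^k=\infty\quad\Longrightarrow\quad x^*\in C_i^S. \tag{3.5}$$

*In particular, under (3.1) and (3.4), the iterates converge to a point of $C$ whenever $n\le3$ or at most one set is unqualified.*

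In [7, Theorems 3.3 and 3.6], the lower bound on the positive entries implies (c) for all $i$, and the remaining hypotheses then imply (3.4). Both theorems are therefore contained in case (i). So is the theorem of [1], where each $G_i^k$ is a multiple of $I$. Under (3.4), case (ii) allows linear constraints to be combined with one arbitrary closed convex set, such as the positive semidefinite cone, with no interior point condition.

For the proof, fix $z\in C$, write $v_i^k=v_{C_i}^{G_i^k}(x^k)$, and define

$$F_k(x):=\sum_{i=1}^m d_{C_i}^{G_i^k}(x)^2,\qquad c_k:=\sum_{i=1}^m\langle v_i^k,x^k-z\rangle. \tag{3.6}$$

Then $x^{k+1}=x^k-\lambda_k\sum_iv_i^k$. By (2.6), each term of $c_k$ is nonnegative and $F_k(x^k)\le c_k$.

PROPOSITION 3.4. *Under (3.1), for all $k\ge0$ and $y\in\mathbb{R}^n$,*

$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2-\epsilon\lambda_kc_k, \tag{3.7}$$

$$\|x^{k+1}-y\|^2\le\|x^k-y\|^2+\epsilon^{-1}\lambda_kF_k(y). \tag{3.8}$$

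*Moreover, $\{x^k\}$ is bounded, $\sum_k\lambda_kF_k(x^k)\le\sum_k\lambda_kc_k<\infty$, and $x^{k+1}-x^k\to0$.*

*Proof.* Since $\sum_ig_{ij}^k\le1$, we have $(\sum_ig_{ij}^k\xi_i)^2\le\sum_ig_{ij}^k\xi_i^2$ for all real $\xi_i$. Applied in each coordinate, this gives $\|\sum_iv_i^k\|^2\le F_k(x^k)$. Hence

$$\|x^{k+1}-y\|^2\le\|x^k-y\|^2-2\lambda_k\sum_i\langle v_i^k,x^k-y\rangle+\lambda_k^2F_k(x^k). \tag{3.9}$$

For $y=z$, the last two terms are at most $-\lambda_k(2-\lambda_k)c_k$, which proves (3.7). For general $y$, put $a_i=d_{C_i}^{G_i^k}(x^k)$ and $b_i=d_{C_i}^{G_i^k}(y)$. By (2.4), the same two terms are at most

$$\lambda_k\sum_i(2a_ib_i-\epsilon a_i^2)\le\epsilon^{-1}\lambda_k\sum_ib_i^2.$$

This proves (3.8). The remaining assertions follow from (3.7) and $\|x^{k+1}-x^k\|^2\le2\lambda_kc_k$. □

PROPOSITION 3.5. *Assume (3.1), and let $y$ be a cluster point of $\{x^k\}$. Suppose that, for each $i$, either $y$ is regular for $(C_i,z)$ or condition (c) holds. Then $x^k\to y$.*

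*Proof.* Choose $\delta$ and $K$ so that (2.8) holds for all the sets $C_i$ and their matrices $G_i^k$. We have the identity

$$\|x^{k+1}-y\|^2-\|x^k-y\|^2=\|x^{k+1}-z\|^2-\|x^k-z\|^2+2\lambda_k\sum_i\langle v_i^k,y-z\rangle.$$

By (3.7) and (2.8), it follows that

$$\|x^{k+1}-y\|^2\le\|x^k-y\|^2+2K\lambda_kc_k\quad\text{whenever }\|x^k-y\|\le\delta. \tag{3.10}$$

Given $\eta\in(0,\delta]$, choose $a$ such that $\|x^a-y\|^2+2K\sum_{k\ge a}\lambda_kc_k\le\eta^2$. Induction with (3.10) gives $\|x^k-y\|\le\eta$ for all $k\ge a$. □

*Proof of Theorem 3.3.* For each $i$ satisfying (b), choose a point of $C\cap\operatorname{ri}C_i$, and let $z$ be the average of these points. If there is no such $i$, take any $z\in C$. Then $z\in C$, and $z\in\operatorname{ri}C_i$ for every $i$ satisfying (b). By Examples 2.5 and 2.6, every point meets the hypothesis of Proposition 3.5 for all qualified indices. Since a cluster point exists, this proves convergence in case (i).

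In case (ii), we apply (2.5) with $S=E(C_i)$ to get

$$\sum_k\lambda_k\Big(\min_{i\in U}w_i^k\Big)\sum_{i\in U}\operatorname{dist}(x^k,C_i)^2\le\sum_k\lambda_kF_k(x^k)<\infty.$$

Thus some cluster point $y$ lies in $C_i$ for all $i\in U$. It is then regular for these sets, and Proposition 3.5 applies again. Convergence in case (iii) is Proposition 4.1 below.

If $x^*\notin C_i^S$, then $\operatorname{dist}(x^k,C_i^S)$ is eventually bounded away from zero. By (2.5) and $\sum_k\lambda_kF_k(x^k)<\infty$, the series in (3.5) converges. This proves (3.5). Taking $S=E(C_i)$ shows that (3.4) implies $x^*\in C$. Finally, if $U$ has exactly one element, then (3.4) implies (ii). □

When (a) or (c) holds for every set, the weights which force a feasible limit can be described exactly. We allow the algorithm to start at any step, so that the answer does not depend on finitely many initial weights.

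THEOREM 3.6. *Assume (3.1), and let every index satisfy (a) or (c). The following are equivalent:*

(i) *for every $k_0$ and every $x^{k_0}$, the iteration (3.2), run for $k\ge k_0$, converges to a point of $C$;*

(ii) *$\sum_k\lambda_kF_k(y)=\infty$ for every $y\notin C$.*

*Proof.* Suppose that the series converges for some $y\notin C$. Choose $k_0$ such that $\epsilon^{-1}\sum_{k\ge k_0}\lambda_kF_k(y)<\operatorname{dist}(y,C)^2$, and put $x^{k_0}=y$. By (3.8), the iterates stay away from $C$, so (i) fails.

Conversely, assume (ii). By Theorem 3.3, any run converges to some $y$. For large $k$, apply Proposition 2.3 with $Q=C_i$, $G=G_i^k$, and $x=x^k$.

Under (a), there is a $q\in C_i$, depending only on $i$ and $S$, with $q_{[S]}=y_{[S]}$. Then $d_Q^G(y)^2\le|y-q|_G^2\le\|y-q\|^2d^2/\delta^2$. Under (c), either $S=J$ and $d_Q^G(y)=0$, or $d_Q^G(y)^2\le|y-z|_G^2\le\kappa(G)\|y-z\|^2d^2/\delta^2$.

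Hence $F_k(y)\le KF_k(x^k)$ for some $K$ and all large $k$. Therefore $\sum_k\lambda_kF_k(y)<\infty$, and $y\in C$. □

*Example 3.7.* Let the $C_i$ be hyperplanes with linearly independent normals. Given $i$, choose $y$ lying on all of them except $C_i$. We can move $y$ into $C_i$ by changing any single coordinate in $E(C_i)$. Using the one with the smallest weight gives $F_k(y)\le Kw_i^k$, with $K$ independent of $k$. For such systems, (3.4) is thus necessary as well as sufficient for statement (i) of Theorem 3.6.

## 4. Analysis of the scheme for arbitrary convex sets

We now drop all qualifications. In dimension three, the points which are not regular lie on finitely many planes, and we show that the iterates cannot drift along such a plane.

PROPOSITION 4.1. *If (3.1) holds and $n\le3$, then every sequence generated by Algorithm 3.1 converges.*

*Proof.* Translate so that $z=0\in C$, and let $\Gamma_i=\{tq\mid t\ge0,\ q\in C_i\}$. If $y$ is not regular for $(C_i,0)$, there is a set $S$ with

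$$y\in C_i^S,\qquad y_{[S]}\notin(\Gamma_i)_{[S]}. \tag{4.1}$$

Then $y_{[S]}$ belongs to the closure of the convex cone $(\Gamma_i)_{[S]}$ but not to the cone itself. This forces $|S|\ge2$. Also $S\ne N$, because $C_i$ is closed. For $n\le2$, every point is therefore regular, and Proposition 3.5 applies.

Let $n=3$. Then $S=N\setminus\{j\}$ for some $j$. Taking the closure of a planar convex cone which contains $0$ adds at most two rays. Hence there are finitely many planes through the origin, which we call *exceptional*, such that every $y$ satisfying (4.1) lies on an exceptional plane containing the corresponding vector $e^j$.

Assume that $\{x^k\}$ does not converge.

*Step 1: choice of a cluster point.* The cluster set $\Omega$ of a bounded sequence with $x^{k+1}-x^k\to0$ is compact and connected [16]. Here it has more than one point, and by (3.7) it lies on a sphere centered at $0$. By Proposition 3.5, it is covered by the great circles which the exceptional planes cut from this sphere.

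Since $\Omega$ is infinite, it has a point which lies on only one of these circles and on no coordinate axis. If this circle had points outside $\Omega$ arbitrarily close to that point on both sides, $\Omega$ would be disconnected. So $\Omega$ contains a nondegenerate closed arc $A$, shorter than a half circle, which lies in an exceptional plane $L$ and meets no other exceptional plane and no coordinate axis.

An arc which is not contained in a closed set has a subarc disjoint from that set. Shrinking $A$ finitely many times, we may assume that each cylinder $C_i^S$ either contains $A$ or is disjoint from it. Let $y^1,y^2$ be the endpoints of $A$, and let $y$ be its midpoint.

Let $\nu$ be a unit normal of $L$, let $\Pi$ be the orthogonal projection onto $L$, and put $s(x)=\langle\nu,x\rangle$. For $v=v_{C_i}^G(x)$, put

$$c=\langle v,x\rangle\ge0,\qquad \beta=s(x)\langle\nu,v\rangle,\qquad\text{so that}\quad\langle v,\Pi x\rangle=c-\beta. \tag{4.2}$$

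We claim that there are $K,\rho>0$ such that, for all $i$, all diagonal $G\ge0$, and $\|x-y\|\le\rho$,

$$\|\Pi v\|\le K(c+|\beta|), \tag{4.3}$$

$$\beta\le Kc. \tag{4.4}$$

*Step 2: proof of (4.3).* Let $S$ be given by Proposition 2.3 for $C_i$, $y$, and $G$. Since $y\in C_i^S$, we also have $y^1,y^2\in C_i^S$.

Suppose first that $y^1_{[S]}$ and $y^2_{[S]}$ both lie in $(\Gamma_i)_{[S]}$. By (2.7), $\langle v,y^l\rangle\le K_1c$ for $l=1,2$. For $x$ near $y$, we have $\Pi x=\alpha_1y^1+\alpha_2y^2$, with $\alpha_1,\alpha_2$ in a fixed compact subinterval of $(0,\infty)$. By (4.2),

$$\alpha_1\langle v,y^1\rangle+\alpha_2\langle v,y^2\rangle\ge-|\beta|.$$

Together, these bounds give $|\langle v,y^l\rangle|\le K_2(c+|\beta|)$ for $l=1,2$. As $y^1,y^2$ form a basis of $L$, (4.3) follows.

Otherwise, one of $y^1,y^2$ satisfies (4.1). Then $S=N\setminus\{j\}$ and $e^j\in L$, since $L$ is the only exceptional plane meeting $A$. Proposition 2.3(i) gives $|\langle v,e^j\rangle|\le c/\delta$, and (4.2) gives $|\langle v,\Pi x\rangle|\le c+|\beta|$. For $x$ near $y$, the pair $e^j,\Pi x$ is close to the basis $e^j,y$ of $L$, and (4.3) follows again. There are finitely many pairs $(i,S)$, so the constants can be chosen uniformly.

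*Step 3: proof of (4.4).* If (4.4) fails for all $K$ and $\rho$, then for some fixed $i$ there is a sequence of pairs $(x,G)$ along which $x\to y$, $\beta>0$, and $c/\beta\to0$. Passing to a subsequence, and changing the sign of $\nu$ if necessary, we may assume that $s(x)>0$ and $\langle\nu,v\rangle>0$.

Since $\beta\le s(x)\|v\|$ and $s(x)\to0$, we get $c/\|v\|\to0$ and, by (4.3), $v/\|v\|\to\nu$. Dividing the inequality $\langle v,q\rangle\le c$ of (2.6) by $\|v\|$ and passing to the limit, we find that $s\le0$ on $C_i$.

Eventually, $|v_j|\ge\frac12\|v\||\nu_j|$ for all $j$. In particular, $g_j>0$ whenever $\nu_j\ne0$. Thus $s$ depends only on coordinates in $J(G)$, and $s\le0$ on the cylinder $C_i^{J(G)}$, which contains $p=P_{C_i}^G(x)$. Consequently,

$$\beta\le\|v\|s(x)\le\|v\|\langle\nu,x-p\rangle\le2\sum_j|v_j||x_j-p_j|=2|x-p|_G^2\le2c.$$

This contradicts $c/\beta\to0$.

*Step 4: conclusion.* Decrease $\rho$ so that the closed ball $B$ of radius $2\rho$ about $y$ meets no exceptional plane other than $L$, and so that $\|x^k-y\|>\rho$ for infinitely many $k$. Let $a\to\infty$ along a subsequence for which $x^a\to y$, and let $b=b(a)$ be the first index after $a$ with $\|x^b-y\|>\rho$. The steps tend to zero, so eventually $x^b\in B$. As $\Omega\cap B\subseteq L$, we have $s(x^b)\to0$. Also $\tau_a:=\sum_{k\ge a}\lambda_kc_k\to0$.

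Put $\beta_i^k=s(x^k)\langle\nu,v_i^k\rangle$. Expanding the square gives $s(x^{k+1})^2\ge s(x^k)^2-2\lambda_k\sum_i\beta_i^k$. By (4.4), $|\beta|\le2Kc-\beta$. Summation yields

$$\sum_{k=a}^{b-1}\lambda_k\sum_i|\beta_i^k|\le2K\tau_a+\tfrac12s(x^b)^2.$$

Now (4.3) gives

$$\|\Pi(x^b-x^a)\|\le K\Big((1+2K)\tau_a+\tfrac12s(x^b)^2\Big)\to0.$$

Together with $s(x^b)\to0$, this implies $x^b\to y$, contrary to the choice of $b$. □

In dimension four, the conclusion fails even under (3.4). The example meets every hypothesis of [7, Theorem 3.3] except the lower bound on the positive entries.

THEOREM 4.2. *There are closed convex cones $C_1,C_2\subseteq\mathbb{R}^4$, a two-dimensional subspace $C_3$, and diagonal matrices $G_i^k$, each zero or positive definite, such that:*

(i) *$G_1^k+G_2^k+G_3^k=I$ for all $k$;*

(ii) *for each $i$, we have $G_i^k=I$ for infinitely many $k$;*

(iii) *with $\lambda_k=1$ for all $k$, Algorithm 3.1 generates, from a suitable $x^0$, a sequence which does not converge and has no cluster point in $C$.*

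*Given any numbers $\kappa_k\ge1$ with $\kappa_k\to\infty$, one can also arrange that $\kappa(G_i^k)\le\kappa_k$ for all $i$ and $k$.*

*Proof.* We first construct a planar spiral. For $l=1,2,\dots$, divide $[(l-1)\pi,l\pi]$ into $2^{l+1}$ equal parts, and let $0=\phi_0<\phi_1<\cdots$ be all the division points. The increments $\theta_r=\phi_{r+1}-\phi_r$ lie in $(0,\pi/4]$, and $\sum_r\theta_r^2<\infty$. Put

$$\rho_0=1,\qquad\rho_{r+1}=\rho_r\cos^2\theta_r,\qquad u^r=\rho_r(\cos\phi_r,\sin\phi_r).$$

The radii decrease to a positive limit, so $\{u^r\}$ does not converge. Define

$$h^r=\frac{u^r-u^{r+1}}{\|u^r-u^{r+1}\|},\qquad\delta_r=\langle h^r,u^{r+1}\rangle.$$

Since $\langle u^r-u^{r+1},u^{r+1}\rangle=\rho_r\rho_{r+1}(\cos\theta_r-\cos^2\theta_r)>0$, we have $0<\delta_r<\langle h^r,u^r\rangle\le1$.

Write the points of $\mathbb{R}^4$ as $(u,s,t)$, with $u\in\mathbb{R}^2$. Let $a_0=1$ and $a_{r+1}=3a_r/\min\{\delta_r,\delta_{r+1}\}$, and consider the half-spaces

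$$H_r=\{(u,s,t)\mid\langle h^r,u\rangle\le a_rs+t/a_r\}. \tag{4.5}$$

Let $C_1$ be the intersection of the $H_r$ for which the first component of $h^r$ is nonpositive, and let $C_2$ be the intersection of the remaining $H_r$. Let $C_3=\{(u,s,t)\mid s=t=0\}$. All three sets contain $0$. Moreover, $(u^r,0,0)$ lies in $C_1$ when $\phi_r$ is an even multiple of $\pi$, and in $C_2$ when it is an odd multiple.

We now describe stage $r$, which moves the iterate from $(u^r,0,0)$ to $(u^{r+1},0,0)$. Let $i\in\{1,2\}$ be the index of the set whose definition uses $H_r$, and put

$$G=\gamma\operatorname{diag}(1,1,a_r^2,a_r^{-2}),\qquad0<\gamma<a_r^{-2}.$$

Both $G$ and $I-G$ are positive definite. Let $x=(u,0,0)$, with $u$ on the segment $[u^r,u^{r+1}]$, and put $\sigma=\langle h^r,u\rangle\ge\delta_r$. The formula for the oblique projection onto a half-space gives

$$p=P_{H_r}^G(x)=\Big(u-\frac\sigma3h^r,\ \frac{\sigma}{3a_r},\ \frac{\sigma a_r}{3}\Big). \tag{4.6}$$

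We check that $p\in H_l$ for every $l\ne r$. The first block of $p$ has norm at most $\|u\|\le1$, so the left-hand side of the inequality defining $H_l$ is at most $1$. Both terms on its right-hand side are positive, and

$$\frac{a_l\sigma}{3a_r}\ge\frac{a_{r+1}\delta_r}{3a_r}\ge1\quad(l>r),\qquad\frac{\sigma a_r}{3a_l}\ge\frac{\delta_ra_r}{3a_{r-1}}\ge1\quad(l<r).$$

Hence $p\in C_i\subseteq H_r$, and so $p=P_{C_i}^G(x)$.

Perform one step with $G_i^k=G$ and $G_3^k=I-G$, followed by one step with $G_3^{k+1}=I$; matrices not mentioned are zero. Since $x\in C_3$, the first step produces $x+G(p-x)$. The second then produces $(u-\gamma\sigma h^r/3,\,0,\,0)$. This pair of steps moves $u$ in the direction $-h^r$ and multiplies $\sigma$ by $1-\gamma/3$. Determine $\gamma$ from

$$(1-\gamma/3)^{M}=\delta_r/\langle h^r,u^r\rangle,$$

where the integer $M$ is so large that $\gamma<a_r^{-2}$. Starting from $u^r$, the $M$ pairs of steps keep $u$ on the segment and end exactly at $u^{r+1}$.

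Start at $x^0=(u^0,0,0)$ and run the stages in order. Before stage $r$, insert a step with $G_1^k=I$ if $\phi_r$ is an even multiple of $\pi$, and a step with $G_2^k=I$ if it is an odd multiple. These steps do not move the iterate. Now (i) and (ii) hold, and the sequence does not converge because it visits every $(u^r,0,0)$. By (3.7), a cluster point in $C$ would force convergence, so there is none.

Finally, each stage uses finitely many matrices, and it can be postponed by idle steps with $G_3^k=I$. Postponing every stage long enough gives $\kappa(G_i^k)\le\kappa_k$. □

Taking products with $\mathbb{R}^{n-4}$, and extending $G$ by entries equal to $\gamma$, gives an example in every dimension $n\ge4$. Since $C_3$ is qualified, the last assertion of Theorem 3.3 extends neither to dimension four nor to two unqualified sets. Nor can the bound in condition (c) be replaced by any prescribed growth to infinity.

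## 5. Rate of convergence in the polyhedral case

For polyhedra, the local estimates can be made independent of the base point. We use Hoffman's theorem [13]: for each matrix $A$, there is a constant $h$ such that

$$\operatorname{dist}(x,\{u\mid Au\le b\})\le h\|(Ax-b)_+\|$$

for all $x$ and all $b$ for which the system is solvable.

PROPOSITION 5.1. *For every nonempty polyhedron $Q$, there is a constant $\Lambda>0$ with the following property. If $\operatorname{dist}(y,Q^S)\le2\operatorname{dist}(x,Q^S)$ for all $S\subseteq N$, then $d_Q^G(y)\le\Lambda\,d_Q^G(x)$ for all diagonal $G\ge0$.*

*Proof.* Apply Hoffman's theorem to the systems $u\in Q$, $u_{[S]}=q_{[S]}$. It gives a constant $h$, depending only on $Q$, such that for all $q,q'\in Q$ and all $S$ there is a $q''\in Q$ with

$$q''_{[S]}=q_{[S]},\qquad\|q''-q'\|\le h\|(q-q')_{[S]}\|. \tag{5.1}$$

Number the coordinates so that $g_1\ge\cdots\ge g_n$. Put $S_r=\{1,\dots,r\}$ and $\alpha_r=\operatorname{dist}(y,Q^{S_r})$; the numbers $\alpha_r$ are nondecreasing. Let $\ell_0=0$ and $\ell_r=1+h(\ell_{r-1}+1)$. Starting from any $q^0\in Q$, we construct points $q^r\in Q$ such that

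$$q^r_{[S_{r-1}]}=q^{r-1}_{[S_{r-1}]},\qquad\|(q^r-y)_{[S_r]}\|\le\ell_r\alpha_r.$$

Given $q^{r-1}$, choose $q'\in Q$ with $\|(q'-y)_{[S_r]}\|=\alpha_r$. Then $\|(q^{r-1}-q')_{[S_{r-1}]}\|\le(\ell_{r-1}+1)\alpha_r$, and (5.1), with $q=q^{r-1}$ and $S=S_{r-1}$, supplies $q^r$.

It follows that $|q^n_r-y_r|\le\ell_n\alpha_r$ for all $r$. By the hypothesis and (2.5),

$$d_Q^G(y)^2\le|y-q^n|_G^2\le\ell_n^2\sum_{r=1}^ng_r\alpha_r^2\le4n\ell_n^2\,d_Q^G(x)^2.\qquad\square$$

THEOREM 5.2. *Assume (3.1), and let all the sets $C_i$ be polyhedra. There is a $\mu\in(0,1)$, depending only on the sets and on $\epsilon$, such that every sequence generated by Algorithm 3.1 satisfies*

$$\operatorname{dist}(x^b,C)\le\mu\operatorname{dist}(x^a,C)\quad\text{whenever}\quad\min_{1\le i\le m}\sum_{k=a}^{b-1}\lambda_kw_i^k\ge1. \tag{5.2}$$

*Proof.* Let $\mathcal D$ be the family of all cylinders $C_i^S$, and let $M$ be its cardinality. Its members are polyhedra containing $C$, and they include $\mathbb{R}^n$ and all the $C_i$. By Hoffman's theorem, there is an $H\ge1$ such that

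$$\operatorname{dist}\Big(x,\bigcap_{D\in\mathcal D'}D\Big)\le H\max_{D\in\mathcal D'}\operatorname{dist}(x,D) \tag{5.3}$$

for all $x$ and all nonempty $\mathcal D'\subseteq\mathcal D$. Let $\Lambda$ serve in Proposition 5.1 for all the $C_i$. Put $\theta=1/(8H)$ and $R=\max_i\operatorname{dist}(x^a,C_i)$. If $R=0$, the claim follows from (3.7), so assume $R>0$.

At least one of the $M+1$ disjoint intervals $(\theta^{l+1}R,\theta^lR)$, $0\le l\le M$, contains none of the numbers $\operatorname{dist}(x^a,D)$, $D\in\mathcal D$. Write it as $(\theta\rho,\rho)$. Call $D$ *near* if $\operatorname{dist}(x^a,D)\le\theta\rho$, and *far* if $\operatorname{dist}(x^a,D)\ge\rho$. By (5.3), the near sets have a common point $y$ with $\|x^a-y\|\le\rho/8$.

Let $B$ be the closed ball of radius $\rho/4$ about $y$. For $x\in B$ and far $D$, we have $\operatorname{dist}(x,D)\ge\rho/2$, and hence $\operatorname{dist}(y,D)\le2\operatorname{dist}(x,D)$. The last inequality is trivial for near $D$. Proposition 5.1 therefore gives

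$$F_k(y)\le\Lambda^2F_k(x)\quad\text{for all }x\in B\text{ and all }k. \tag{5.4}$$

Put $T=\sum_{k=a}^{b-1}\lambda_kF_k(x^k)$. Suppose that $x^a,\dots,x^{b-1}$ all lie in $B$. A set $C_i$ at distance $R$ from $x^a$ is far, so (2.5) and the condition in (5.2) give $T\ge\rho^2/4$. Otherwise, we sum (3.8) up to the first exit from $B$ and use (5.4) to obtain

$$\rho^2/16\le\rho^2/64+\Lambda^2T/\epsilon.$$

In both cases, $T\ge\gamma\rho^2$, where $\gamma=\min\{1/4,\ 3\epsilon/(64\Lambda^2)\}$.

By (5.3), $\rho\ge\theta^MR\ge\theta^M\operatorname{dist}(x^a,C)/H$. Summing (3.7), with $z$ the point of $C$ nearest to $x^a$, we conclude that

$$\operatorname{dist}(x^b,C)^2\le\operatorname{dist}(x^a,C)^2-\epsilon T\le\big(1-\epsilon\gamma\theta^{2M}H^{-2}\big)\operatorname{dist}(x^a,C)^2.\qquad\square$$

Theorem 5.2 applies in particular to the consistent linear systems for which component averaging was designed [9]. In contrast with rates derived from almost cyclic control and weights bounded below [2, 15], the factor $\mu$ depends neither on the number $b-a$ of steps nor on how small or how unequal the diagonal entries are.
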